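# The simplicial algorithm with ω-$k$sections can need $2^{\Omega(1/\varepsilon)}$ iterations on a fixed problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno and Ishihama proved that the simplicial algorithm for strictly convex maximization converges under their ω-$k$section rule. We show that this result cannot be strengthened to a polynomial rate, even one whose exponent depends on the problem. For every $k\ge2$ we construct one problem of dimension at most $8k+1$, together with an initial simplex, whose objective is a squared Euclidean distance. If the feasibility tolerance is small enough, the algorithm needs $2^{\Omega(1/\varepsilon)}$ iterations to meet the optimality tolerance $\varepsilon$. On the same problem, longest-edge bisection and ω-subdivision need a number of iterations polynomial in $1/\varepsilon$.

**Key words:** Global optimization, convex maximization, simplicial algorithm, subdivision rule, lower bound.

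## 1 Introduction

The simplicial algorithm of Horst [3] maximizes a convex function over a polytope by repeatedly subdividing an enclosing simplex. Its two classical rules are *bisection*, which halves a longest edge, and *ω-subdivision*, which splits the simplex radially at the solution of the relaxed problem. Bisection shrinks simplices at a geometric rate (Kearfott [4]). The convergence of ω-subdivision was established by Locatelli-Raber [9], who also gave conditions for finite termination [10]. Kuno-Buckland [6] found a shorter convergence proof and introduced a hybrid of the two rules, ω-bisection. Kuno-Ishihama [7, 8] generalized the hybrid to *ω-$k$section*, which creates at most $k$ children at a time, and proved its convergence for strictly convex objectives. A further modification of the algorithm is due to Kuno [5].

The experiments in [7] led its authors to conclude that ω-$k$section with small $k$ is no worse than ω-subdivision. Their convergence theorem, however, gives no rate, and we know of no published lower bound for the rule. Exponential lower bounds for branch-and-bound are usually obtained from families of problems of growing dimension, as in [1]. Such families do not tell us how fast an algorithm converges on any one problem.

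In this paper, we show that the hybrid can be exponentially slower than both of its parents on a single problem. For each $k\ge 2$, we fix a polytope, an initial simplex and an objective $\|x-x^\circ\|^2$. For every sufficiently small feasibility tolerance, the upper bound after $N$ ω-$k$sections exceeds the optimal value by $\Omega(1/\log N)$. The construction does not rely on tie-breaking. It exploits the fact that the rule ranks a face by the ratios between the barycentric weights of its vertices, and ignores their total.

Section 2 recalls the algorithm. Section 3 builds an *outer block*, which produces simplices whose bounds are barely above the optimal value. Section 4 builds an *inner block*, in which the rule duplicates simplices many times without shortening its steps. Section 5 joins the blocks and proves the lower bound. Section 6 compares the three rules on the resulting problem.

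## 2 Simplicial algorithm with ω-$k$sections

Consider the problem

$$\left|\begin{array}{ll}\text{maximize}&f(x)\\ \text{subject to}&x\in D=\{x\in\mathbb R^n\mid Ax\le b\},\end{array}\right.\tag{1}$$

where $D$ is bounded, $b>0$, and $f$ is nonnegative and strictly convex. Let $f^*$ be its optimal value. An $n$-simplex $\Delta^1\supset D$ is given as part of the input, and $F^1$ is the maximum of $f$ on $\Delta^1$. For a feasibility tolerance $\sigma>0$, the algorithm of [7] selects a number $M>F^1/\sigma$. It assigns to a simplex $\Delta$ the bound

$$\alpha(\Delta)=\max_{x\in\Delta}\ \bigl(g_\Delta(x)-M\tau(x)\bigr),\qquad \tau(x)=\min\{\tau\ge0\mid Ax\le(1+\tau)b\},\tag{2}$$

where $g_\Delta$ is the affine interpolant of $f$ at the vertices $v_j$ of $\Delta$. Passing to a subsimplex increases neither $g_\Delta$ nor $\alpha(\Delta)$. By Hoffman's error bound [2], $\operatorname{dist}(x,D)$ is at most a constant multiple of $\tau(x)$.

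Let $\omega=\sum_j\lambda_jv_j$ solve (2), and call $J=\{j\mid\lambda_j>0\}$ its *support*. For $K\subset J$ with $|K|=\min\{k,|J|\}$, put

$$u_K=\frac{\sum_{j\in K}\lambda_jv_j}{\sum_{j\in K}\lambda_j},\qquad \rho_K=\min_{j\in K}\|v_j-u_K\|.$$

The ω-$k$section rule selects a set $K$ with the largest $\rho_K$. Each child replaces one vertex $v_j$, $j\in K$, by $u_K$. Every child contains $\omega$.

The incumbent value $\beta$ is the largest $f(\omega)$ over all simplices generated so far. Each iteration takes an undivided simplex with the largest bound. The algorithm stops if this bound is at most $(1+\varepsilon)\beta$, and subdivides the simplex otherwise. Since the undivided simplices cover $D$, every selected simplex has a bound of at least $f^*$. We write $N_k(\varepsilon)$ for the number of subdivisions.

It is convenient to write vertices as $v_j=w_j/m_j$ with *masses* $m_j>0$. Each nonzero $\xi\ge0$ then represents the point $x=\sum_j\xi_jw_j/\sum_j\xi_jm_j$. For any number $\alpha$,

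$$g_\Delta(x)-\alpha=\frac{\sum_j\xi_jm_j\,(f(v_j)-\alpha)}{\sum_j\xi_jm_j}.\tag{3}$$

If $\xi$ represents $\omega$, its restriction to $K$ represents $u_K$.

**Definition 2.1.** Let $\Gamma=\{\xi\ge0\mid R\xi\ge0\}$ and $0\ne\xi^0\in\Gamma$. A linear form $\psi$ *exposes* $\xi^0$ if $\psi(\xi^0)=0$ and $\psi(\xi)<0$ for every $\xi\in\Gamma$ that is not a multiple of $\xi^0$.

The following is a form of the familiar stability of unique solutions of linear programs [11].

**Lemma 2.1.** *Suppose that $\psi^0$ exposes $\xi^0$. Then so does every $\psi$ that is close enough to $\psi^0$ and satisfies $\psi(\xi^0)=0$. Moreover, there is a constant $C$, common to these $\psi$, such that*

$$\psi(\xi)\le C\,\|\min\{R\xi,0\}\|,\qquad\forall\xi\ge0.$$

*Proof.* The cone $\Gamma$ is generated by $\xi^0$ and finitely many vectors at which $\psi^0$ is negative. This gives the first assertion. The second follows from $\psi(\xi)\le\|\psi\|\operatorname{dist}(\xi,\Gamma)$ and Hoffman's bound. ∎

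From now on $k\ge2$ is fixed. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the parameters of the construction, but never on the simplex considered. Until Section 6 they do not depend on $M$ either.

## 3 Outer block: approaching the optimum

Let $E=\mathbb R^5\times\mathbb C\times\mathbb R$ with the Euclidean norm. We write its points as $y=(y_0,\dots,y_4,z,w)$ and put $\Sigma y=y_0+\dots+y_4$. The unit vectors $e_l$ of $\mathbb R^5\subset E$ are indexed modulo 5.

We choose a small $h>0$, then a small $\delta>0$, and then a large integer $t_0$. The coordinate $w$ is needed only for $k=3$. For other $k$, set $h=0$ and delete $w$, together with the vertex $H$ and the variable $\nu$ below. In this section, $O(\cdot)$ hides absolute constants, and $o(1)$ refers to $t_0\to\infty$ with $h,\delta$ fixed.

Put $r=1/3$ and $\zeta=(-5+i\sqrt{11})/18$. Then $|\zeta|=r$, $|1+\zeta|=\sqrt5/3$ and $9\zeta^3=4\zeta^2+4\zeta+1$. Define

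$$a_t=(\delta r^te_t,\ \zeta^t,\ hr^t),\qquad m_t=1-\Bigl(\frac{3\delta}{22}+\frac h\delta\Bigr)r^t,\qquad P_t=a_t/m_t,$$

$$B_l=e_l-\tfrac43e_{l-1}-4e_{l-2}-3e_{l-3},\qquad H=(0,0,-\delta).$$

Note that $\Sigma B_l=-22/3$. Substitution gives

$$\binom{m_t}{a_t}=\frac49\binom{m_{t-1}}{a_{t-1}}+\frac49\binom{m_{t-2}}{a_{t-2}}+\frac19\binom{m_{t-3}}{a_{t-3}}+\delta r^t\binom1{B_t}+\frac{22h}{3\delta}r^t\binom1H.\tag{4}$$

For $t\ge t_0$, let

$$S_t=\operatorname{conv}\{P_{t-3},P_{t-2},P_{t-1},B_0,\dots,B_4,H\}.$$

The objective of this block is $f_1(y)=\|y\|^2-\delta\Sigma y$. Its feasible set is the polyhedral cone $Y$ given by

$$y_l\ge|\delta w/h-\Sigma y|\quad(l=0,\dots,4),\qquad |\operatorname{Re}z|,\ |\operatorname{Im}z|\le2\Sigma y/\delta.\tag{5}$$

For $k\ne3$, the first conditions read $y_l\ge0$. The cone has interior points and contains every $P_t$. On $Y$ we have $w\ge0$ and $\|y\|\le4\Sigma y/\delta$.

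**Lemma 3.1.** *Each $S_t$ is a full-dimensional simplex containing the ball of radius $cr^t$ about $0$. On $S_{t_0}\cap Y$ we have $f_1(y)\le-c\|y\|$.*

*Proof.* Summing (4) from $t$ to infinity gives

$$a_{t-3}+5a_{t-2}+9a_{t-1}+9\sum_{j\ge t}r^j\Bigl(\delta B_j+\frac{22h}{3\delta}H\Bigr)=0.$$

This is a relation with positive coefficients among all $\dim E+1$ listed points of $S_t$. The $B_l$ form a circulant matrix. It is nonsingular because

$$x^3-\tfrac43x^2-4x-3=(x-3)(x^2+\tfrac53x+1)$$

vanishes at no fifth root of unity. Since $\zeta$ is not real, the listed points span $E$. Hence $S_t$ is a simplex with $0$ in its interior.

The convex hull of $a_{t-3},a_{t-2},a_{t-1}$, the $r^tB_l$ and $r^tH$ lies in $S_t$ and also has $0$ in its interior. Up to a linear isometry, it is $r^t$ times a fixed simplex. This gives the ball.

On $S_{t_0}\cap Y$ we have $\Sigma y=O(\delta r^{t_0})$, so $\|y\|=O(r^{t_0})$. The last assertion follows from $f_1(y)\le\|y\|(\|y\|-\delta^2/4)$. ∎

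**Lemma 3.2.** *At most three successive ω-$k$sections, all performed with $\omega=P_t$, lead from $S_t$ to $S_{t+1}$. Each selects a unique $K$. The last one subdivides at $P_t$ itself. Its support consists of $B_t$, with weight $O(r^t)$, and of vertices of norm $O(r^t)$, each with weight at least $1/10$.*

*Proof.* The support of $P_t$ in $S_t$ is shown in (4). For $k\ge4$ it has four elements, so $u_K=P_t$, and $S_{t+1}$ is a child.

Let $k\le3$. Divide lengths by $r^{t-3}$ and rotate the $z$-plane. Up to errors $O(\delta)+o(1)$, the vertices $P_{t-3},P_{t-2},P_{t-1}$ become $(0,\zeta^j,hr^j)$, $j=0,1,2$, with weights in the ratio $1:4:4$. Every candidate $K$ contains one of them. The vertices $B_t$ and $H$ are too far away to attain the minimum in $\rho_K$. Including them in $K$ moves $u_K$ by $O(\delta)$ and $O(h)$, respectively.

Up to $O(h+\delta)+o(1)$, the value $\rho_K/|1-\zeta|$ therefore depends only on which $j$ occur in $K$:

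| indices $j$ in $K$ | $0,1$ | $1,2$ | $0,2$ | $0,1,2$ | one index |
|---|---|---|---|---|---|
| value | $1/5$ | $1/6$ | $\sqrt5/15$ | at most $1/9$ | $0$ |

For $k=2$, the rule thus selects $\{P_{t-3},P_{t-2}\}$. Let the new point replace $P_{t-3}$. The rule next pairs this point with $P_{t-1}$, since pairs containing $B_t$ have value $O(\delta)+o(1)$. Finally it pairs the result with $B_t$, which yields $P_t$. In the last two steps, we take the child that replaces the point created just before.

For $k=3$, the selected set consists of $P_{t-3}$, $P_{t-2}$ and one of $B_t,H$. In both cases the nearest vertex to $u_K$ is $P_{t-2}$. Up to $O(\delta)+o(1)$, their $z$-coordinates are at distance $|1-\zeta|/5$. Their $w$-coordinates are at distance $6h/45$ if $K$ contains $B_t$, and $16h/45$ if it contains $H$. Since $\delta$ is chosen after $h$, the set with $H$ wins. Let its point replace $P_{t-3}$. The support then has three elements, and the next subdivision is at $P_t$.

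The assertions on norms and weights follow from (4). ∎

We call the simplices subdivided in Lemma 3.2 the *simplices of round $t$*.

**Lemma 3.3.** *Let $S$ be a simplex of round $t$. Let $g$ be the affine interpolant of $f_1$ on $S$, with its value at $B_0$ altered by at most $2\delta$. Then $P_t$ is the unique maximizer of $g$ on $S\cap Y$, and*

$$cr^t\le g(P_t)\le Cr^t,\qquad g(y)\le g(P_t)+C\operatorname{dist}(y,Y),\quad\forall y\in S.$$

*Proof.* First let $S=S_t$. Give the coefficient $\lambda_j$ to $(m_{t-j},a_{t-j})$, the coefficient $\delta r^t\xi_l$ to $(1,B_{t+l})$, and the coefficient $hr^t\nu/\delta$ to $(1,H)$. After a shift of indices, the first conditions of (5) say that every component of

$$\bar y=3\lambda_1e_4+9\lambda_2e_3+27\lambda_3e_2+\sum_l\xi_lB_l$$

is at least $|\nu-\frac{22}3\sum_l\xi_l|$, or at least $0$ if $k\neq3$. They define a cone $\Gamma$ independent of $t,h,\delta$. We may ignore the conditions on $z$, because $P_t$ satisfies them.

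Take $\pi=(0,\frac12,\frac1{27},\frac19,\frac13)$. The numbers $-\pi B_l$ for $l=0,\dots,4$ are

$$1,\quad 7/6,\quad 44/27,\quad 157/81,\quad 79/54.$$

Hence $0\le\pi\bar y\le\sum_j\lambda_j-\sum_l\xi_l$ on $\Gamma$. Equality throughout forces $\xi_1=\dots=\xi_4=0$ and $\bar y_1=\dots=\bar y_4=0$. It follows that $\lambda=(\frac49,\frac49,\frac19)\xi_0$ and $\nu=\frac{22}3\xi_0$. With $\kappa=\|B_l\|^2=250/9$, the form

$$\psi^0=\kappa\Bigl(\sum_l\xi_l-\sum_j\lambda_j\Bigr)$$

therefore exposes the representation (4).

We have $f_1(B_l)=\kappa+O(\delta)$, $f_1(H)=\delta^2$ and $m_{t-j}f_1(P_{t-j})=\delta r^t(O(\delta)+o(1))$. So

$$g(P_t)=\delta r^t\bigl(\kappa+O(h+\delta)+o(1)\bigr).$$

Take the numerator of (3) with $\alpha=g(P_t)$ and divide it by $\delta r^t$. The resulting form vanishes at the representation (4), and differs from $\psi^0$ by $O(h+\delta)+o(1)$. Lemma 2.1 gives uniqueness. It also gives the last inequality, since the objective and the constraints were divided by the same factor $\delta r^t$.

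In a later simplex of the round, the new vertex is represented by a fixed partial sum of the terms of (4), not including $B_t$. This restricts $\Gamma$ to a fixed subcone that still contains (4). At the new vertex, the interpolated value and the value of $f_1$ are both $\delta r^t(O(h+\delta)+o(1))$. The same argument therefore applies. ∎

## 4 Inner block: duplicating simplices

This block has two moving vertices and eight groups of fixed vertices. It runs through eight states $l=0,\dots,7$. In this section, $e_1,\dots,e_6$ are the unit vectors of $\mathbb R^6$.

**Table 1: The states.**

| $l$ | $(p_l,q_l)$ | $(\lambda_l,\lambda_l')$ | $d_l$ | $z_l$ | replaced | next state |
|---|---|---|---|---|---|---|
| 0 | $(e_1,e_2)$ | $(1/2,1/2)$ | $e_3-(e_1+e_2)/2$ | $e_3$ | $q$ or $p$ | 1 or 5 |
| 1 | $(e_1,e_3)$ | $(2/3,1/3)$ | $e_4-e_3$ | $2e_1+e_4$ | $q$ | 2 |
| 2 | $(e_1,e_4)$ | $(1,0)$ | $e_5-e_1$ | $e_5$ | $p$ | 3 |
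| 3 | $(e_5,e_4)$ | $(1/3,2/3)$ | $2e_1-e_5$ | $e_1+e_4$ | $p$ | 4 |
| 4 | $(2e_1,e_4)$ | $(0,1)$ | $2e_2-e_4$ | $e_2$ | $q$ | 0 |
| 5 | $(e_3,e_2)$ | $(1/3,2/3)$ | $e_1/4-e_3$ | $e_1+8e_2$ | $p$ | 6 |
| 6 | $(e_1,4e_2)$ | $(1/5,4/5)$ | $e_6-(e_1+16e_2)/5$ | $e_6$ | $q$ | 7 |
| 7 | $(e_1,e_6)$ | $(2/3,1/3)$ | $e_4-e_6$ | $2e_1+e_4$ | $q$ | 2 |

**Table 2: Dual vectors $\pi^l$ and their products with the directions.**

| $l$ | $\pi^l$ | $2d_0$ | $d_1$ | $d_2$ | $d_3$ | $d_4$ | $4d_5$ | $5d_6$ | $d_7$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | $(-21,4,0,43,1,1)$ | **17** | 43 | 22 | −43 | −35 | −21 | −38 | 42 |
| 1 | $(-23,9,1,46,1,4)$ | 16 | **45** | 24 | −47 | −28 | −27 | −101 | 42 |
| 2 | $(-25,23,7,51,0,9)$ | 16 | 44 | **25** | −50 | −5 | −53 | −298 | 42 |
| 3 | $(1,1,6,-1,1,1)$ | 10 | −7 | 0 | **1** | 3 | −23 | −12 | −2 |
| 4 | $(15,0,9,-4,30,1)$ | 3 | −13 | 15 | 0 | **4** | −21 | −10 | −5 |
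| 5 | $(-16,2,1,33,1,1)$ | 16 | 32 | 17 | −33 | −29 | **−20** | −11 | 32 |
| 6 | $(-7,1,4,15,1,0)$ | 14 | 11 | 8 | −15 | −13 | −23 | **−9** | 15 |
| 7 | $(-22,8,1,44,1,1)$ | 16 | 43 | 23 | −45 | −28 | −26 | −101 | **43** |

These data have two properties:

**(D1)** $\pi^ld_{l'}<\pi^{l'}d_{l'}$ whenever $l\ne l'$.

**(D2)** $\pi^lz_{l'}\ge0$, with equality exactly when $z_{l'}=z_l$.

**Table 3: Values and lengths, with $\varphi_l+G_l=-\pi^ld_l$.**

| $l$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\Phi_l$ | 25 | 24 | 77 | −2 | −35 | 1 | 11 | 23 |
| $\varphi_l$ | −23/2 | −53 | −79 | −33 | −85 | 7/4 | −71/5 | −54 |
| $G_l$ | 3 | 8 | 54 | 32 | 81 | 13/4 | 16 | 11 |
| $X_l$ | 10 | 4 | −1 | 0 | 21 | 6 | 40 | 31 |
| $L_l$ | 1 | 5 | 1 | 21 | 1 | 4 | 1 | 32 |

Take disjoint index sets $I_0,\dots,I_7$ with union $\{3,\dots,n_2\}$. Let $|I_0|=|I_6|=\max\{k-2,1\}$, and let the other six have $k-1$ elements each. Thus $n_2=10$ for $k=2$, and $n_2=8k-8$ otherwise. Let $\mathbf i_j$ be the unit vectors of $\mathbb R^{n_2}$, and let $\bar{\mathbf i}_l$ be their average over $j\in I_l$.

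Choose $\eta>0$ small, depending on $k$ and $\delta$, and put $s_0=\eta^2$. In this section, $O(\cdot)$ hides constants that depend only on $k$. Define linear maps $V,\varphi,\ell,m$ on $\mathbb R^{n_2}$ by

| | $V$ | $\varphi$ | $\ell$ | $m$ |
|---|---|---|---|---|
| $\mathbf i_1$ | $s_0e_1$ | $25s_0$ | $10s_0$ | $1$ |
| $\mathbf i_2$ | $s_0e_2$ | $0$ | $0$ | $1$ |
| $\mathbf i_j,\ j\in I_l$ | $d_l$ | $\varphi_l$ | $L_l$ | $L_l^2/G_l$ |

We make $\mathbb R^{n_2}$ a Euclidean space by setting

$$\|v\|^2=m(v)^2+\ell(v)^2+\eta^2|v|_*^2,\qquad |v|_*^2=s_0^2v_1^2+\sum_{j\ge3}v_j^2.$$

The objective of this block is $f_2(v)=\|v\|^2+\varphi(v)-(1+\delta)m(v)$. Writing $[v]=v/m(v)$, we have

$$F(v):=m(v)\bigl(f_2([v])+\delta\bigr)=\varphi(v)+\frac{\ell(v)^2+\eta^2|v|_*^2}{m(v)}.\tag{6}$$

Let $Z$ be the cone generated by $z_0,\dots,z_7$, and let $\bar z=\sum_lz_l$. The feasible set is the polyhedral cone

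$$W=\{v\mid Vv+(v_j-v_{j'})\bar z\in Z\ \text{ for all } l\text{ and all }j,j'\in I_l\}.$$

A *configuration* consists of a state $l$, a scale $s>0$ and two vectors $p,q$. Its simplex is

$$T=\operatorname{conv}\{[p],[q],[\mathbf i_3],\dots,[\mathbf i_{n_2}]\}.$$

The initial configuration is $(0,s_0,\mathbf i_1,\mathbf i_2)$, with simplex $T_0$. A *move* is defined as follows.

- In states 0 and 6, the vector named in Table 1 is replaced by $v^+=\lambda_lp+\lambda_l'q+s\bar{\mathbf i}_l$. We put $\omega_T=[v^+]$. In state 0, replacing $q$ leads to state 1, and replacing $p$ leads to state 5.
- In the other states, $s\bar{\mathbf i}_l$ is added to the vector named in Table 1. We put $\omega_T=[\lambda_lp^++\lambda_l'q^+]$, where $(p^+,q^+)$ is the new pair.
- The scale is doubled on leaving state 4, divided by 4 on leaving state 5, and otherwise unchanged.

There are two ways of returning to state 0. *Cycle I* visits $0,1,2,3,4$ and doubles the scale. *Cycle II* visits $0,5,6,7,2,3,4$ and halves it.

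**Definition 4.1.** A sequence of configurations obtained by moves from the initial one is *admissible* if the sum of its scales is at most $\eta$.

**Lemma 4.1.** *In every configuration of an admissible sequence, $p$ and $q$ are nonnegative, constant on each $I_{l'}$, and have first two coordinates summing to one. Moreover,*

$$Vp=sp_l,\quad Vq=sq_l,\quad\varphi(p-q)=s\Phi_l,\quad\ell(p-q)=sX_l,\tag{7}$$

$$|p|_*,\ |q|_*=O(\eta),\qquad|p-q|_*=O(s).\tag{8}$$

*Proof.* The first assertions are clear. A move changes $p-q$ into $\vartheta(p-q)\pm s\bar{\mathbf i}_l$. The sign is $+$ when $p$ is replaced. The factor $\vartheta$ is $1/2$ in state 0, $4/5$ in state 6, and $1$ otherwise. With Tables 1 and 3, this verifies (7) for each of the nine transitions.

A move increases $\max\{|p|_*,|q|_*\}$ by at most $s$, which gives the first bound in (8). The ratio $|p-q|_*/s$ starts at 1. Apart from a bounded additive term, cycle I multiplies it by at most $1/4$, and cycle II by at most $4/5$. It therefore stays bounded. ∎

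Each of $|\varphi(v)|$, $|\ell(v)|$ and $|m(v)-v_1-v_2|$ is $O(|v|_*)$. Hence (6)–(8) give $F(p),F(q)=O(\eta)$ and $m(p-q)=O(s)$, and also

$$F(p)-F(q)=s(\Phi_l+O(\eta)),\qquad F(\mathbf i_j)=-\pi^{l'}d_{l'}+O(\eta^2)\quad(j\in I_{l'}).\tag{9}$$

When $k=2$, a move from state 0 or 6 will take two subdivisions. Its *intermediate simplex* has $\lambda_lp+\lambda_l'q$ in place of the vector being replaced. We give it the same $s$ and $\omega_T$ as the preceding configuration. The simplices of an admissible sequence, including the intermediate ones, are also called admissible.

**Lemma 4.2.** *Let $T$ be admissible, and let $g_T$ be the affine interpolant of $f_2$ on $T$. Then $\omega_T$ is the unique maximizer of $g_T$ on $T\cap W$. Its value $\theta_T$ lies in $[-2\delta,-\delta/2]$, and*

$$g_T(v)\le\theta_T+C\operatorname{dist}(v,W),\qquad\forall v\in T.$$

*Proof.* Consider a configuration in state $l$. Write the points of $T$ as $[\lambda p+\lambda'q+s\xi]$, with $\xi=\sum_{j\ge3}\xi_j\mathbf i_j$. By Lemma 4.1, membership in $W$ means

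$$\bar v+(\xi_j-\xi_{j'})\bar z\in Z,\qquad \bar v=\lambda p_l+\lambda'q_l+V\xi,$$

for all $j,j'$ in a common group. These conditions define a cone $\Gamma_l$ independent of $s$ and $\eta$. By Table 1, the representation of $\omega_T$ belongs to $\Gamma_l$, and its $\bar v$ is a positive multiple of $z_l$.

Put $\chi=\lambda'$ if $l=2$, $\chi=\lambda$ if $l=4$, and $\chi=0$ otherwise. Define

$$\psi^0=-\pi^l(\lambda p_l+\lambda'q_l)-\chi-\sum_{l'}\pi^{l'}d_{l'}\sum_{j\in I_{l'}}\xi_j.$$

By (D1) and (D2), we have $\psi^0\le-\pi^l\bar v\le0$ on $\Gamma_l$, with equality at the representation of $\omega_T$.

Conversely, suppose that $\psi^0=0$. Then $\chi=0$, the vector $\xi$ is supported on $I_l$, and $\bar v$ is a multiple of $z_l$. Since $\pi^l\bar z>0$, the constraints also make $\xi$ constant on $I_l$. The vectors $p_l,q_l,d_l$ are linearly independent, so these conditions determine $(\lambda,\lambda',\xi)$ up to a factor. Thus $\psi^0$ exposes the representation of $\omega_T$.

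By (6), $g_T(\omega_T)=-\delta+O(\eta)$. Let $\psi$ be the numerator of (3) with $\alpha=g_T(\omega_T)$, divided by $s$. By (9), its coefficients on the $\xi_j$ are within $O(\eta)$ of those of $\psi^0$. Its coefficient on $\lambda$ minus its coefficient on $\lambda'$ is $\Phi_l+O(\eta)$.

For $\psi^0$ this difference is exactly $\Phi_l$, because the numbers $\pi^l(q_l-p_l)$ are

$$25,\ 24,\ 76,\ -2,\ -34,\ 1,\ 11,\ 23.$$

Both forms vanish at the representation of $\omega_T$, where $\lambda+\lambda'=1$. Hence $\psi-\psi^0=O(\eta)$, and Lemma 2.1 applies. The constant $C$ is independent of $s$, because the objective and the constraints were both divided by $s$.

An intermediate simplex corresponds to a fixed subcone of $\Gamma_l$ containing the same representation. The value $F(\lambda_lp+\lambda_l'q)$ differs from $\lambda_lF(p)+\lambda_l'F(q)$ by $O(s^2)$. This changes $\psi$ by only $O(\eta)$, so the argument is the same. ∎

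**Lemma 4.3.** *Each simplex of an admissible sequence, after the first, is a child of its predecessor $T$ under ω-$k$section with $\omega=\omega_T$. The selected $K$ is unique, has $k$ elements, and satisfies $\rho_K\ge s/2$, where $s$ is the scale of $T$.*

*Proof.* The support consists of the group $I_l$ and one or two moving vertices. It has at least $k$ elements. Since $|I_l|<k$, every candidate $K$ contains a moving vertex.

Write $u_K=[v]$ with $v_1+v_2=1$. By (8),

$$\|[v]-[p]\|=|\ell(v-p)|+O(\eta s),$$

and likewise for the other moving vertex. The fixed vertices are at a distance bounded away from zero, since $\ell([\mathbf i_j])=G_l/L_l$ and $\ell([v])=O(\eta)$. We can therefore compute $\rho_K/s$, up to $O(\eta)$, from Table 3.

*States 2 and 4.* The support has exactly $k$ elements, and its value is $L_l=1$.

*States 1, 3, 5 and 7.* The group $I_l$ with the moving vertex of weight $1/3$ has value $L_l$. With the other moving vertex it has value $L_l/2$. A set containing both moving vertices has value at most $(|X_l|+L_l)/3$. In all four states $|X_l|<2L_l$. So the first set wins and produces the prescribed move.

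*States 0 and 6, with $k\ge3$.* The support has exactly $k$ elements, so $u_K=[v^+]$. Its value is $\min\{|\lambda_l'X_l-L_l|,|\lambda_lX_l+L_l|\}$, which is 4 and 9, respectively.

*States 0 and 6, with $k=2$.* The pair of moving vertices has value 5 and 8, respectively. The other pairs have values at most 2 and 5. So the intermediate simplex is a child. Its support has two elements, and its subdivision creates $[v^+]$ with value $L_l=1$. ∎

The cone $W$ has an interior point with positive coordinates. To see this, follow cycle I and then cycle II, which is admissible for small $\eta$, and add up the points $\omega_T$ encountered. The sum is nonnegative and constant on each group. Its image under $V$ is a positive combination of all the $z_l$, which span $\mathbb R^6$. The sum is therefore interior to $W$, and a small perturbation makes it positive.

## 5 Lower bound on the number of iterations

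Let $\mathbb R^n=E\times\mathbb R^{n_2}$ be the orthogonal sum of the two blocks. Thus $n=17$ for $k=2$, $n=24$ for $k=3$, and $n=8k-1$ for $k\ge4$. For an outer simplex $S$ and an inner simplex $T$, put

$$S*T=\operatorname{conv}\bigl((S\times\{0\})\cup(\{B_0\}\times T)\bigr).$$

This is an $n$-simplex, because the vertices of $T$ form a basis of $\mathbb R^{n_2}$. Our problem is

$$\Delta^1=S_{t_0}*T_0,\qquad D=\Delta^1\cap(Y\times W),\qquad f(y,v)=f^*+f_1(y)+f_2(v).\tag{10}$$

Here $f^*>0$ is the constant that completes the square, so that $f(x)=\|x-x^\circ\|^2$ for some $x^\circ$. Lemma 5.1 will confirm that $f^*$ is the optimal value.

The polytope $D$ has interior points: take a small interior point of $Y$ and a small positive interior point of $W$. Moving the origin to any interior point puts the problem in the form (1). We fix such a description, and with it the function $\tau$, but keep the present coordinates. Let $\Delta_t=S_t*T_0$.

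**Lemma 5.1.** *The following hold.*

*(i) $f(x)\le f^*-c\|x\|+C\tau(x)$ on $\Delta^1$. In particular, $0$ is the unique optimal solution.*

*(ii) $\|x\|\le C(r^t+\tau(x))$ on $\Delta_t$.*

*(iii) $\Delta_t$ contains every $x\in\Delta^1$ with $\|x\|\le cr^t$.*

*Proof.* Write $x=(y,\mu v)\in\Delta^1$ with $v\in T_0$ and $0\le\mu\le1$.

If $x\in D$, then $y\in S_{t_0}\cap Y$. Convexity and Lemma 4.2 give $f_2(\mu v)\le-\mu\delta/2$. With Lemma 3.1, this proves (i) on $D$. Lipschitz continuity and Hoffman's bound extend it to $\Delta^1$.

For (ii), note that $\Sigma y$ and $w$ are nonnegative on $D$, so both are at least $-C\tau(x)$. At the three vertices $P_{t-j}$ they are at most $Cr^t$. At every other vertex of $\Delta_t$, one of them is a fixed negative number and the other is zero. Hence those other vertices have total weight at most $C(r^t+\tau(x))$.

For (iii), the point $(y-\mu B_0)/(1-\mu)$ has norm at most $C\|x\|$ when $\|x\|$ is small. By Lemma 3.1 it lies in $S_t$. ∎

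We follow two kinds of simplices. The *trunk simplices* are $S*T_0$, where $S$ is a simplex of some round. When $t\equiv0\pmod5$, the last simplex of round $t$ has a child $S_t'$ in which $P_t$ replaces $B_0$. The *side simplices* are $S_t'*T$, where $T$ is admissible. In a side simplex, the inner block takes over the role of the lost vertex $B_0$.

**Lemma 5.2.** *There are constants $M_0,c_1,C_1>0$ such that the following hold for all $M\ge M_0$.*

*(i) On a trunk simplex of round $t$, the unique solution of (2) is $(P_t,0)$. Moreover, $g_{\Delta_t}(x)\le f^*+C(r^t+\tau(x))$ on $\Delta_t$.*

*(ii) On a side simplex, (2) has a unique solution, and $\alpha(S_t'*T)\ge f^*+c_1r^t$.*

*(iii) If the scale of $T$ is at least $C_1r^t$, and $T'$ follows $T$ in an admissible sequence, then $S_t'*T'$ is a child of $S_t'*T$.*

*Proof.* At a point $x=(y,\mu v)$ of a trunk simplex $S*T_0$, the interpolant of $f$ is

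$$f^*+g_S(y)+\mu g_{T_0}(v).$$

Since $\theta_{T_0}<0$, Lemmas 3.3 and 4.2 show that $(P_t,0)$ is its unique feasible maximizer. As $W$ is a cone, they also bound it everywhere on the simplex by $f^*+g_S(P_t)+C\tau(x)$. For $M>C$, no infeasible point can then solve (2). This proves (i).

For (ii), let $S$ be the last simplex of round $t$. Let $\tilde g$ be its interpolant with the value at $B_0$ changed to $f_1(B_0)+\theta_T$. Take a point $x=(y,\mu v)$ of $S_t'*T$, and let $\lambda$ be the weight of the vertex $(P_t,0)$. Then $y\in S$, and the interpolant of $f$ at $x$ equals

$$f^*+\tilde g(y)-\lambda\bigl(\tilde g(P_t)-f_1(P_t)\bigr)+\mu\bigl(g_T(v)-\theta_T\bigr).$$

Here $\tilde g(P_t)>0>f_1(P_t)$. By Lemmas 3.3 and 4.2, the expression is at most $f^*+\tilde g(P_t)+C\tau(x)$.

At a feasible point, equality requires $y=P_t$ and $\lambda=0$. Then $\mu$ is the weight of $B_0$ in the representation of $P_t$ in $S$. This weight is positive, so equality also requires $v=\omega_T$. The point so described is feasible and attains equality. For $M>C$ it is the unique solution of (2), which proves (ii).

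At this solution, the inner vertices have total weight $\mu\le Cr^t$. By Lemma 3.2, every outer vertex of the support has norm at most $Cr^t$ and weight at least $1/10$. Hence every $K$ containing an outer vertex has $\rho_K\le Cr^t$. A set of inner vertices has the same $\rho_K$ as in $T$, because the factor $\mu$ cancels. Lemma 4.3 now gives (iii). ∎

The algorithm accepts slightly infeasible incumbents, so $\beta$ could in principle exceed $f^*$ and end the run early. The next lemma excludes this in the whole tree, including the branches that we do not follow.

**Lemma 5.3.** *If $M_0$ is large enough and $M\ge M_0$, then $\beta\le f^*$ throughout the algorithm.*

*Proof.* On trunk simplices, $\omega$ is feasible. Let $\Delta$ be any other generated simplex, with solution $\omega$. Let $\hat\Delta$ be its parent, with solution $\hat\omega$. By Lemmas 3.2 and 5.2(i), the trunk is a branch of the subdivision tree. The path to $\Delta$ leaves it in some round $t$.

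Both simplices lie in $\Delta_t$, and the interior of $\Delta$ misses $\Delta_{t+1}$. So Lemma 5.1(iii) gives $\|\omega\|\ge cr^t$.

Since $\hat\Delta$ was selected, Lemma 5.2(i) gives

$$f^*\le\alpha(\hat\Delta)\le f^*+Cr^t-(M-C)\tau(\hat\omega).$$

For large $M$, it follows that $M\tau(\hat\omega)\le Cr^t$. Then $\|\hat\omega\|\le Cr^t$ by Lemma 5.1(ii). As $\hat\omega\in\Delta$,

$$\alpha(\Delta)\ge f(\hat\omega)-M\tau(\hat\omega)\ge f^*-Cr^t.$$

A second use of Lemma 5.2(i) yields $M\tau(\omega)\le Cr^t$. Finally, Lemma 5.1(i) gives

$$f(\omega)\le f^*-cr^t+Cr^t/M,$$

which is less than $f^*$ for large $M$. ∎

**Theorem 5.4.** *For every $k\ge2$, problem (10) maximizes a squared Euclidean distance over a polytope of dimension at most $8k+1$, and has a unique optimal solution. There are constants $\sigma_0,\varepsilon_0,\gamma>0$ with the following property. If the algorithm starts from $\Delta^1$ with any $0<\sigma\le\sigma_0$ and any $M>F^1/\sigma$, then*

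$$N_k(\varepsilon)\ge2^{\gamma/\varepsilon},\qquad\forall\varepsilon\in(0,\varepsilon_0],$$

*however ties are broken.*

*Proof.* Put $\sigma_0=F^1/M_0$. For small $\varepsilon$, let $t$ be the largest multiple of 5 with $c_1r^t>\varepsilon f^*$. Let $j$ be the largest integer for which $s=2^{-j}s_0$ is at least $4C_1r^t$. Then $t\ge t_0$, $j\ge0$ and $s\le C\varepsilon$. Put $Q=\lfloor\eta/(50s)\rfloor$, so that $Q\ge\gamma/\varepsilon$ for a suitable $\gamma>0$.

In the inner block, first run cycle II $j$ times, which brings the scale to $s$. Then make $Q$ successive choices between "cycle I, then cycle II" and "cycle II, then cycle I". Either choice returns to state 0 with scale $s$. This gives $2^Q$ sequences.

The scales in the first $j$ cycles add up to at most $14s_0$. Each choice contributes twelve configurations of scale at most $2s$. The total is at most $14\eta^2+25sQ\le\eta$, so every sequence is admissible. No scale falls below $s/4\ge C_1r^t$.

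The simplex $S_t'*T_0$ is a child of a trunk simplex. By Lemma 5.2(iii), the $2^Q$ sequences lead from it to $2^Q$ distinct nodes of the subdivision tree. By Lemma 5.2(ii), these nodes and all their ancestors have bounds of at least

$$f^*+c_1r^t>(1+\varepsilon)f^*\ge(1+\varepsilon)\beta,$$

where the last inequality is Lemma 5.3. The algorithm cannot stop before it has subdivided all of them. ∎

**Corollary 5.5.** *In the setting of Theorem 5.4, run the algorithm with $\varepsilon=0$. For all large $N$, the largest bound after $N$ subdivisions is at least $f^*+c/\log N$.*

*Proof.* Apply the preceding construction with $\gamma/(2\log_2N)$ in place of $\varepsilon$. It gives at least $N^2$ nodes, so one of them, or one of their ancestors, has been generated but not yet subdivided. ∎

## 6 Comparison of the subdivision rules

We close with upper bounds for problem (10). Fix $M\ge M_0$, enlarging $M_0$ if necessary so that it exceeds the constant $C$ of Lemma 5.1(i). Constants may now depend on $M$. Let $N_{\rm bis}(\varepsilon)$ and $N_\omega(\varepsilon)$ count the subdivisions when the same algorithm uses longest-edge bisection and ω-subdivision ($K=J$), respectively.

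By Lemmas 3.3 and 3.4 of [7], linear programming duality provides, for each simplex $\Delta$, an affine function $\hat g\ge g_\Delta$ on $\Delta$. It agrees with $f$ at the vertices of the support, and its gradient is bounded independently of $\Delta$. Let $\Lambda$ be a common Lipschitz constant of the functions $\hat g-f$ on $\Delta^1$.

Along a branch $\Delta^1\supset\Delta^2\supset\cdots$ of ω-$k$sections or ω-subdivisions, let $u^i$ be the subdivision points, and put $\gamma_i=g_{\Delta^i}(u^i)-f(u^i)$. The next lemma is a quantitative form of the argument behind Theorem 3.7 of [7].

**Lemma 6.1.** *For $a>0$, a set of diameter less than $a/\Lambda$ contains $u^i$ for at most $n+2$ indices $i$ with $\gamma_i\ge a$.*

*Proof.* Suppose there are $n+3$ such indices, the last being $l$. Since $\Delta^l$ has only $n+1$ vertices, one of the earlier points $u^i$ was replaced at a step $j<l$. It belonged to the support at that step, so $\hat g^j(u^i)=f(u^i)$. Then

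$$\gamma_l\le\hat g^j(u^l)-f(u^l)\le\Lambda\|u^l-u^i\|<a,$$

a contradiction. ∎

**Proposition 6.2.** *For problem (10), fixed $M\ge M_0$ and all small $\varepsilon>0$,*

$$N_{\rm bis}(\varepsilon)\le\varepsilon^{-C},\qquad N_\omega(\varepsilon)\le\varepsilon^{-C},\qquad N_k(\varepsilon)\le2^{C\varepsilon^{-2n}}.$$

*Proof.* A simplex has at most $n+1$ children, so it suffices to bound the depth of the tree. Every subdivided simplex satisfies $\alpha(\Delta)\ge f^*$ and $\alpha(\Delta)>(1+\varepsilon)f(\omega)$. For $\varepsilon\le1$ this gives

$$\sum_{j<j'}\lambda_j\lambda_{j'}\|v_j-v_{j'}\|^2=g_\Delta(\omega)-f(\omega)\ge\varepsilon f^*/2.\tag{11}$$

Under bisection, a simplex of depth $i$ has diameter at most $(\sqrt3/2)^{\lfloor i/n\rfloor}$ times that of $\Delta^1$ [4]. By (11), the depth is at most $C\log(1/\varepsilon)$.

Under ω-subdivision, Lemma 5.1(i) gives

$$\gamma_i\ge f^*+M\tau(u^i)-f(u^i)\ge c\|u^i\|.$$

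The points with $a\le\gamma_i<2a$ thus lie in a ball of radius $Ca$. By Lemma 6.1, their number is bounded independently of $a$. By (11), only $C\log(1/\varepsilon)$ dyadic ranges of $\gamma_i$ occur. The depth is again at most $C\log(1/\varepsilon)$.

Under ω-$k$section, some pair contributes at least $c\varepsilon$ to (11). For any candidate $K$ containing this pair,

$$c\varepsilon\le g_\Delta(u_K)-f(u_K)\le\Lambda\rho_K.$$

The selected set therefore has $\rho_K\ge c\varepsilon$. Since $\gamma_i$ is a weighted mean of the squared distances from $u^i$ to the vertices in $K$, we get $\gamma_i\ge c\varepsilon^2$. Covering $\Delta^1$ by small sets and applying Lemma 6.1 bounds the depth by $C\varepsilon^{-2n}$. ∎

On problem (10), the work of ω-$k$section is thus doubly exponential in the number of digits of accuracy, while that of the two classical rules is at most singly exponential. The finite termination proved in Corollary 4.5 of [7] cannot be improved to a bound $2^{o(1/\varepsilon)}$, even if the bound is allowed to depend on the problem.

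We have not determined the exact growth of $\log N_k(\varepsilon)$, which lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-2n}$, nor the least dimension in which the phenomenon occurs. The problem and its initial simplex are highly structured, so the result does not conflict with the good performance on random problems reported in [7].
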